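\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\fcost}{\operatorname{fcost}}
\newcommand{\mcost}{\operatorname{mcost}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1.}}

\title{Fair Correlation Clustering by Random Representatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadian, Epasto, Kumar, and Mahdian reduced fair correlation clustering to the problem of finding a cheap fairlet decomposition. We give a short proof of this reduction, in its full generality, and of the approximation guarantees that follow from it.

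The algorithm clusters the input graph with no regard to fairness, and then sends each fairlet to the cluster of a uniformly random member. Its analysis uses only the triangle inequality and linearity of expectation.

The ratios also improve. In particular, when $C$ colors must be equally represented, one further estimate gives a ratio that does not depend on $C$.
\end{abstract}

\section{Introduction}

Fair clustering asks that no protected group be over-represented in any cluster. Chierichetti et al.~\cite{CKLV} approached it through \emph{fairlets}: the input is cut into small fair sets, and clusters are assembled from whole sets. For metric objectives such as $k$-median, the triangle inequality bounds the price of keeping each fairlet together.

In correlation clustering~\cite{BBC} the input is a signed graph rather than a metric. Ahmadian et al.~\cite{AEKM} showed that fairlets apply nonetheless. Their main theorem reduces the problem, under any constraint preserved by merging clusters, to fairlet decomposition. The proof introduces a combinatorial cost for decompositions and compares it with a median cost, through a case analysis of the signs between two fairlets. It then contracts the fairlets to a weighted graph, transfers solutions to and from that graph, and pays once more to discard the weights.

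We prove the reduction without these steps. Let $A$ be the input matrix and $X$ the matrix of an unconstrained clustering. Write $A^r$ and $X^r$ for the matrices obtained when each vertex is replaced by a random representative of its fairlet. Then $X^r$ is a fair clustering, and
\[
\norm{A-X^r}\le \norm{A-A^r}+\norm{A^r-X^r}.
\]
The median cost controls the first term: replace the row index, then the column index. The second term is at most $\norm{A-X}$ on average, because the representatives are uniform.

The resulting ratios are listed below. Here $\rho\le2.06$ is the ratio for unconstrained correlation clustering, $\beta\ge1$ the ratio for the contracted weighted graph, $\gamma$ the ratio for the median cost, $f$ the largest fairlet size, and $\alpha$ the largest fraction of a cluster that one color may occupy.
\begin{center}
\begin{tabular}{llll}
\toprule
Constraint & Ahmadian et al.~\cite{AEKM} & The short proof & With Lemma~\ref{lem:large}\\
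\midrule
General & $\beta(1+4f\gamma)+4f\gamma$ & $\rho+\max(4,f)\gamma$ & \\
$\alpha=1/2$ & $256$ & $\rho+8$ & \\
$\alpha=1/C$, $C$ colors & $16.48\,C^2$ & $\rho+2\max(4,C)$ & $\rho+12$\\
$\alpha=1/t$ & $O(t\gamma)$ & $\rho+\max(4,2t-1)\gamma$ & $\rho+6\gamma+3$\\
\bottomrule
\end{tabular}
\end{center}
We assume no result of~\cite{AEKM}. The only black boxes are unconstrained correlation clustering and minimum-weight bipartite perfect matching.

\para{Related work}
We describe the closest proofs and the ideas that we borrow.

\noindent{\it Fair correlation clustering.}
The framework and the Hamming metric on rows come from~\cite{AEKM}. So do random representatives: the proof of Lemma~3.1 there applies them to the optimal clustering, to show that the contracted graph has a cheap solution. We apply them to a computed clustering, which makes the contraction unnecessary. Ahmadi et al.~\cite{AGSS} cluster one fixed color class and let the other vertices follow their matched partners. A charging argument over sign patterns gives $3\rho+4$ for two equally represented colors and $O(C^2)$ for $C$ colors. Chakraborty et al.~\cite{CCDNN,CCDN} repair an unconstrained clustering and, as we do, treat its cost as a distance. For equal representation they balance the colors in logarithmically many rounds and obtain $O(C^{1.6}\log^{2.81}C)$, or $O(C^{1.6})$ when $C$ is a power of two. These are the best earlier bounds for general $C$ that we know of. Linear programming approaches are due to Friggstad and Mousavi~\cite{FM}, whose ratio $6.18$ covers two equally represented colors, and to Ahmadian and Negahbani~\cite{AN}, who allow fairness to be slightly violated. We do not claim the best constant for $\alpha=1/2$.

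\noindent{\it Matrix clustering.}
Bounding the error of a block approximation by a row error plus a column error is familiar from co-clustering~\cite{ADK,PHG}. Our estimate between two fairlets is of this kind. The matrix $A^r$ turns each fairlet into a class of twins; Cao and Xu~\cite{CX} also use twins, to remove must-link constraints.

\noindent{\it Finding fairlets.}
The constructions in Section~\ref{sec:decomposition} are known, and we reprove them for completeness. Those for $\alpha=1/2$ and $\alpha=1/t$ follow~\cite{AEKM}. The one for $\alpha=1/C$ is that of B\"ohm et al.~\cite{BFLS}, a form of the hub heuristic of Bandelt et al.~\cite{BCS}.

\section{Problem Statement}

\para{Correlation clustering}
The input is a complete graph on $V$ in which each edge is positive or negative. Call a $V\times V$ matrix a \emph{signing} if it is symmetric, has entries in $\{0,1\}$, and has ones on the diagonal. We represent the input by the signing $A$ whose zeros are the negative edges. We identify a clustering, that is, a partition of $V$, with the signing $X$ that has $X(u,v)=1$ exactly when $u$ and $v$ share a cluster.

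Write $B_u$ for row $u$ of a matrix $B$, and $\norm{\cdot}$ for the sum of the absolute values of the entries of a vector or matrix. The cost of $X$ is the number of negative edges inside clusters plus the number of positive edges between clusters, so
\[
\cost(X)=\tfrac12\norm{A-X}.
\]
Fix a polynomial-time $\rho$-approximation algorithm for minimizing this cost over all clusterings. One may take $\rho=2.06$~\cite{CMSY}. The elementary {\sc Pivot} algorithm, with $\rho=3$ in expectation~\cite{ACN}, already suffices to match every ratio of~\cite{AEKM} in the table.

\para{Fairness constraints}
Each vertex has one color. A set $S$ is \emph{$\alpha$-fair} if no color occurs in it more than $\alpha|S|$ times. Fair correlation clustering minimizes the cost over clusterings all of whose clusters are $\alpha$-fair.

\section{Overview of Results}\label{sec:overview}

This section states the algorithm and derives the reduction from three short lemmas.

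\para{Constrained correlation clustering}
Let $\CF$ be any family of subsets of $V$ that is closed under disjoint unions, for example the $\alpha$-fair sets. A clustering is \emph{feasible} if its clusters belong to $\CF$. We assume that one exists. Throughout, $Z$ is a feasible clustering of minimum cost and $\OPT=\cost(Z)$.

\para{Fairlet decomposition}
A \emph{fairlet decomposition} $\CP$ is a partition of $V$ into members of $\CF$, called \emph{fairlets}. A matrix $M$ is \emph{$\CP$-constant} if $M_u=M_w$ whenever $u$ and $w$ share a fairlet.

\para{Fairlet decomposition cost}
Both costs of~\cite{AEKM} are distances from $A$ to a set of $\CP$-constant matrices. The \emph{median cost} is
\[
\mcost(\CP)=\sum_{P\in\CP}\ \min_{\mu\in[0,1]^V}\sum_{u\in P}\norm{A_u-\mu}
=\min\bigl\{\norm{A-M}: M\in[0,1]^{V\times V}\text{ is $\CP$-constant}\bigr\}.
\]
The \emph{fairlet cost} $\fcost(\CP)$ counts the negative edges inside fairlets and, for each pair of fairlets, the edges of minority sign between them. By symmetry, a $\CP$-constant signing is constant on each block $P\times Q$, and it equals $1$ on each block $P\times P$. The one closest to $A$ takes the majority value on the other blocks, so
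\[
\fcost(\CP)=\tfrac12\min\bigl\{\norm{A-B}: B\text{ is a $\CP$-constant signing}\bigr\}.
\]
Our applications need only $\mcost$. We include $\fcost$ in order to cover both forms of the reduction in~\cite{AEKM}.

\para{Random representatives}
Choose one vertex from each fairlet, uniformly and independently, and let $r(u)$ be the vertex chosen from the fairlet of $u$. For a signing $B$, define
\[
B^r(u,v)=B(r(u),r(v)).
\]
This is a $\CP$-constant signing, and it equals $B$ if $B$ is already $\CP$-constant. If $X$ is a clustering, then $X^r$ is the clustering in which each fairlet joins the cluster of its representative. Its clusters are unions of fairlets, so it is always feasible.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State Compute a fairlet decomposition $\CP$ (Section~\ref{sec:decomposition}).
\State Compute a $\rho$-approximate unconstrained clustering $X$ of the input graph.
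\State Choose random representatives $r$ and output $X^r$.
\end{algorithmic}
\caption{Clustering by random representatives}\label{alg:main}
\end{algorithm}

The first lemma says that a cheap decomposition exists. The second says that passing to representatives does not increase distances on average, and the third that it changes the input little. They are proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:opt}
Viewed as a fairlet decomposition, $Z$ satisfies $\mcost(Z)\le2\,\OPT$ and $\fcost(Z)\le\OPT$.
\end{lemma}

\begin{lemma}\label{lem:contract}
Any two signings $B,D$ satisfy $\E\norm{B^r-D^r}\le\norm{B-D}$.
\end{lemma}

\begin{lemma}\label{lem:move}
If all fairlets have size at most $f$, then $\E\norm{A-A^r}\le\max(4,f)\mcost(\CP)$. Whatever their sizes, $\E\norm{A-A^r}\le4\fcost(\CP)$.
\end{lemma}

Together they give the main theorem. Approximation factors for $\CP$ are measured against all fairlet decompositions, with no restriction on size.

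\begin{thm}\label{thm:main}
Algorithm~\ref{alg:main} outputs a feasible clustering whose expected cost is at most
\begin{itemize}
\item[(a)] $(\rho+\max(4,f)\gamma)\,\OPT$, if $\CP$ is $\gamma$-approximate for $\mcost$ and its fairlets have size at most $f$;
\item[(b)] $(\rho+2\eta)\,\OPT$, if $\CP$ is $\eta$-approximate for $\fcost$.
\end{itemize}
The choice of representatives can be derandomized in polynomial time.
\end{thm}

\begin{proof}
The unconstrained optimum is at most $\OPT$, so $\norm{A-X}\le2\rho\,\OPT$. By the triangle inequality and Lemma~\ref{lem:contract},
\begin{equation}\label{eq:main}
\E\cost(X^r)\le\tfrac12\E\norm{A-A^r}+\tfrac12\E\norm{A^r-X^r}
\le\tfrac12\E\norm{A-A^r}+\rho\,\OPT.
\end{equation}
Lemma~\ref{lem:opt} gives $\mcost(\CP)\le2\gamma\,\OPT$ in (a) and $\fcost(\CP)\le\eta\,\OPT$ in (b). Both bounds now follow from Lemma~\ref{lem:move}.

The cost of each edge depends on at most two representatives, so its conditional expectations are computable in polynomial time. We can therefore fix the representatives one at a time without increasing the expected cost.
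\end{proof}

In~\cite{AEKM} the reduction is stated in two steps, Theorems~3.4 and~4.3. The first concerns the contracted graph $G^\CP$. Its vertices are the fairlets, and the edge $PQ$ carries the majority sign between $P$ and $Q$, weighted by the number of edges of that sign. A clustering of $G^\CP$ pays the weights of the edges with which it disagrees. We need neither step, but both follow from the same lemmas (Appendix~\ref{app:main}).

\begin{thm}\label{thm:original}
(i) If $\CP$ is $\eta$-approximate for $\fcost$, then any $\beta$-approximate clustering of $G^\CP$ expands to a feasible clustering of cost at most $(\beta(1+\eta)+\eta)\,\OPT$.

(ii) If $\CP$ is $\gamma$-approximate for $\mcost$ and its fairlets have size at most $f$, then it approximates $\fcost$ within the factor $\max(4,f)\gamma\le4f\gamma$.
\end{thm}

\section{Fairlet Decomposition}\label{sec:decomposition}

We now supply the first line of Algorithm~\ref{alg:main} for the three fairness constraints of~\cite{AEKM}. Let $\CP^*$ minimize the median cost, attained by the matrix $M^*$. Put $m(v)=\norm{A_v-M^*_v}$ and $d(u,v)=\norm{A_u-A_v}$. Then $\sum_v m(v)=\mcost(\CP^*)$, and
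\begin{equation}\label{eq:center}
d(u,v)\le m(u)+m(v)\qquad\text{whenever $u,v$ share a fairlet of $\CP^*$.}
\end{equation}
The median cost of a set $P$ is at most $\sum_{v\in P}d(u,v)$ for any vertex $u$, since we may take $\mu=A_u$.

\subsection{$\alpha=1/2$}

\begin{lemma}\label{lem:half}
For $\alpha=1/2$, a decomposition with $\gamma=2$ and $f=3$ can be found in polynomial time.
\end{lemma}

\begin{proof}
By bipartite matching, find a permutation $\pi$ of $V$ of minimum weight $\sum_v d(v,\pi(v))$ among those that send every vertex to one of a different color. One candidate is obtained by listing each $P\in\CP^*$ color by color and shifting the list cyclically by $\lfloor|P|/2\rfloor$. This changes every color, since no color occupies more than $\lfloor|P|/2\rfloor$ positions. By~\eqref{eq:center}, the weight of $\pi$ is therefore at most $2\mcost(\CP^*)$.

Cut each even cycle of $\pi$ into consecutive pairs. On an odd cycle, $\pi^2$ is transitive and the color is not constant, so some $v$ differs in color from $\pi^2(v)$. Take the triple $v,\pi(v),\pi^2(v)$, which has three colors, and cut the rest of the cycle into consecutive pairs. All pieces are fair. Centering pairs at either vertex and triples at the middle vertex shows that their total median cost is at most the weight of $\pi$.
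\end{proof}

With Theorem~\ref{thm:main}(a), this gives the following.

\begin{thm}
For $\alpha=1/2$, fair correlation clustering has a $(\rho+8)$-approximation algorithm.
\end{thm}

\subsection{$\alpha=1/C$ with $C$ colors}

Here a set is fair exactly when it meets the color classes $V_1,\dots,V_C$ in equally many vertices.

\begin{lemma}\label{lem:equal}
For $\alpha=1/C$, a decomposition with $\gamma=2$ and $f=C$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Given a color $i$, take a perfect matching of minimum $d$-weight from $V_i$ to each other class. These matchings partition $V$ into stars with one vertex of each color, whose median cost is at most their weight. Try every $i$ and keep the lightest result.

Let $m_j=\sum_{v\in V_j}m(v)$. We can match $V_i$ to $V_j$ inside the fairlets of $\CP^*$, with weight at most $m_i+m_j$ by~\eqref{eq:center}. For the color $i$ that minimizes $m_i$, the stars thus weigh at most $\sum_j2m_j=2\mcost(\CP^*)$.
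\end{proof}

Theorem~\ref{thm:main}(a) applies again.

\begin{thm}
For $\alpha=1/C$ with $C$ colors, fair correlation clustering has a $(\rho+2\max(4,C))$-approximation algorithm.
\end{thm}

\subsection{$\alpha=1/t$}

Let $t$ be a positive integer. As in~\cite{AEKM}, we are given a $\gamma$-approximation algorithm for the median cost, which may return large fairlets.

\begin{lemma}\label{lem:split}
For $\alpha=1/t$, any fairlet decomposition can be refined in polynomial time to one with $f=2t-1$, without increasing its median cost.
\end{lemma}

\begin{proof}
A fairlet $P$ has at most $k=\lfloor|P|/t\rfloor$ vertices of each color. List it color by color and deal the list cyclically into $k$ piles. No pile repeats a color. Since $kt\le|P|\le kt+t-1\le k(2t-1)$, each pile has between $t$ and $2t-1$ vertices, and so it is fair. A $\CP$-constant matrix is also constant for any refinement of $\CP$, so the median cost does not increase.
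\end{proof}

Applying Theorem~\ref{thm:main}(a) to the refinement gives the last guarantee of~\cite{AEKM}.

\begin{thm}
For $\alpha=1/t$, a $\gamma$-approximation algorithm for the median cost yields a $(\rho+\max(4,2t-1)\gamma)$-approximation algorithm for fair correlation clustering.
\end{thm}

\subsection{Ratios independent of $C$ and $t$}

The factor $f$ in Lemma~\ref{lem:move} comes only from pairs inside a fairlet. If all feasible clusters are large, these pairs can be charged to the optimum instead. Appendix~\ref{app:large} proves the following refinement, which is not needed for any result above.

\begin{lemma}\label{lem:large}
In the setting of Theorem~\ref{thm:main}(a), suppose that every nonempty member of $\CF$ has at least $s$ vertices. Then the same algorithm has ratio at most $\rho+4\gamma+1+(\gamma+1)f/s$.
\end{lemma}

For $\alpha=1/C$ we have $\gamma=2$ and $f=s=C$. For $\alpha=1/t$ we have $s=t$ and $f<2t$. Substituting gives the following.

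\begin{thm}
Fair correlation clustering has a $(\rho+12)$-approximation algorithm for $\alpha=1/C$ with any number $C$ of colors. For $\alpha=1/t$, a $\gamma$-approximation algorithm for the median cost yields the ratio $\rho+6\gamma+3$.
\end{thm}

\section{Conclusions}

Letting each fairlet follow a random member makes any clustering fair, at an additive price controlled by the cost of the fairlets. This proves the reduction of~\cite{AEKM} without an auxiliary clustering instance, and it gives a constant ratio for equal representation of any number of colors. For general $\alpha=1/t$ our guarantee, like the original one, assumes an algorithm for the median cost. A constant ratio for that problem would now give a constant ratio for fair correlation clustering, uniformly in $t$.

\appendix

\section{Deferred Proofs of Section~\ref{sec:overview}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
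The rows of the signing $Z$ are equal within each cluster of $Z$. Take $M=Z$ and $B=Z$ in the formulas for the two costs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
For distinct fairlets $P,Q$, each entry of $|B^r-D^r|$ in the block $P\times Q$ is a uniformly random entry of $|B-D|$ in that block. So the sum over the block is preserved in expectation. On a block $P\times P$, both $B^r$ and $D^r$ equal $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Let $M$ attain $\mcost(\CP)$. Put $e(u,v)=|A(u,v)-M(u,v)|$, and let $e(P,Q)$ be the sum of $e$ over $P\times Q$. If $u$ and $w$ share a fairlet, then $M_u=M_w$, so for every $v$,
\begin{equation}\label{eq:swap}
|A(u,v)-A(w,v)|\le e(u,v)+e(w,v).
\end{equation}

Let $u\in P$ and $v\in Q$ lie in distinct fairlets, with representatives $u'$ and $v'$. Since $A(u',v)=A(v,u')$, two applications of~\eqref{eq:swap} give
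\[
|A(u,v)-A(u',v')|\le e(u,v)+e(u',v)+e(v,u')+e(v',u').
\]
Summed over $(u,v)\in P\times Q$, the right side has expectation $2e(P,Q)+2e(Q,P)$.

For $u\ne v$ in the same fairlet $P$ we have $A^r(u,v)=1=A(v,v)$, so~\eqref{eq:swap} bounds $|A(u,v)-A^r(u,v)|$ by $e(u,v)+e(v,v)$. These bounds sum to at most $f\,e(P,P)$. Adding over all ordered pairs of fairlets,
\[
\E\norm{A-A^r}\le4\sum_{P\ne Q}e(P,Q)+f\sum_Pe(P,P)\le\max(4,f)\mcost(\CP).
\]

For the second claim, let $B$ attain $\fcost(\CP)$. Since $B=B^r$, Lemma~\ref{lem:contract} gives
\[
\E\norm{A-A^r}\le\norm{A-B}+\E\norm{B^r-A^r}\le2\norm{A-B}=4\fcost(\CP).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
(i) This is the argument of~\cite{AEKM} in matrix form. Let $B$ attain $\fcost(\CP)$, with ties broken as in $G^\CP$. The clusterings of $G^\CP$ correspond to the $\CP$-constant clusterings $Y$ of $V$, which are all feasible. The cost $w(Y)$ in $G^\CP$ counts the edges on which $A=B\ne Y$. Hence
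\[
\cost(Y)-\fcost(\CP)\le w(Y)\le\tfrac12\norm{B-Y}.
\]
By Lemma~\ref{lem:opt}, $\fcost(\CP)\le\eta\,\OPT$. Since $B=B^r$, Lemma~\ref{lem:contract} gives
\[
\E w(Z^r)\le\tfrac12\norm{B-Z}\le\fcost(\CP)+\OPT\le(1+\eta)\,\OPT.
\]
A $\beta$-approximate $Y$ therefore has $\cost(Y)\le\beta(1+\eta)\,\OPT+\eta\,\OPT$.

(ii) Each $A^r$ is a $\CP$-constant signing, so Lemma~\ref{lem:move} gives $2\fcost(\CP)\le\max(4,f)\mcost(\CP)$. For any decomposition $\CP'$ we have $\mcost(\CP)\le\gamma\mcost(\CP')\le2\gamma\fcost(\CP')$, because $\mcost$ minimizes over a larger set of matrices than $\fcost$ does. Combining the two bounds proves the claim.
\end{proof}

\section{Deferred Proof of Section~\ref{sec:decomposition}}\label{app:large}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Let $M$ attain $\mcost(\CP)\le2\gamma\,\OPT$. By the proof of Lemma~\ref{lem:move}, pairs in distinct fairlets contribute at most $4\mcost(\CP)\le8\gamma\,\OPT$ to $\E\norm{A-A^r}$.

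Let $u,v$ share a fairlet. If $Z$ separates them, then $Z_u$ and $Z_v$ have disjoint supports of size at least $s$, so $\norm{Z_u-Z_v}\ge2s$. Thus $1-Z(u,v)\le\norm{Z_u-Z_v}/(2s)$ always holds. Since $A^r(u,v)=1$ and $M_u=M_v$,
\[
|A(u,v)-A^r(u,v)|\le|A(u,v)-Z(u,v)|+\frac{\norm{Z_u-M_u}+\norm{Z_v-M_v}}{2s}.
\]
The sum over all such ordered pairs is at most
\[
\norm{A-Z}+\frac fs\norm{Z-M}\le2\,\OPT+\frac fs\,(2+2\gamma)\,\OPT.
\]
Hence $\frac12\E\norm{A-A^r}\le\bigl(4\gamma+1+(\gamma+1)f/s\bigr)\OPT$, and~\eqref{eq:main} completes the proof.
\end{proof}

\end{document}
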